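\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\title{Time-delayed leader-follower dynamics with unbounded opinions:
sharp moment thresholds for consensus and uniform-in-time mean-field limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Hegselmann--Krause model with leaders, followers and constant positive delays of any size. Choi, Cicolani and Pignotti proved that it reaches consensus exponentially fast, with a rate that depends on the most extreme initial opinion. We extend their estimate to one in which extreme opinions enter only through tail averages. Suppose that the influence functions are nonnegative, bounded and Lipschitz, but not necessarily symmetric, and that the influence of a leader on a leader, respectively on a follower, is at least a positive multiple of $(1+|x-y|)^{-\alpha}$, respectively $(1+|x-y|)^{-\beta}$, with $\alpha,\beta>0$. Then the mean distance between opinions in the mean-field model tends to zero if the leaders have a finite moment of order $1+\alpha(1-1/\max\{1,\alpha,\beta\})$ and the followers have one of order $\max\{1,\beta\}$. If the leaders also have a finite moment of order $1+\alpha$, the common opinion converges, and the mean-field limit is uniform in time for data converging with these moments. For this class of influence functions and data with finite first moment, none of the three exponents can be lowered, and our algebraic decay rates are attained.
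\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

A basic question about a multi-agent system is whether pairwise compromise leads the whole group to agree. In opinion formation, the standard setting for this question is the Hegselmann--Krause model \cite{HK}, where each agent moves toward a weighted average of the opinions it observes.

Since information takes time to travel, the observed opinions are in general past ones. Consensus was obtained for small delays in \cite{CPP}, and for delays of any size in \cite{H,CP}; see \cite{RC} for the Cucker--Smale model. Recent extensions concern reaction delays \cite{CHP}, infinite memory \cite{PW} and weakening communication on digraphs \cite{CCoP}. Choi, Cicolani and Pignotti \cite{CCP} treated a population of leaders and followers, together with its mean-field limits for compactly supported data. A second-order version of their results, again for compact supports, is in \cite{Ci}.

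For populations with unbounded support, much of the existing work concerns kinetic flocking models without delay, where moment conditions sufficient for weak flocking are known; see \cite{HWY,Ma} for the Cucker--Smale model and \cite{HW} for the Motsch--Tadmor model. Here we determine how many moments the delayed model of \cite{CCP} requires.

The opinions $y_1,\dots,y_m\in\R^d$ of the leaders and $x_1,\dots,x_N\in\R^d$ of the followers satisfy, for $t>0$,
\begin{equation}\label{eqA}
\begin{split}
\dot y_i(t)&=\frac1m\sum_{j=1}^m\psi(y_i(t),y_j(t-\tau_1))\,(y_j(t-\tau_1)-y_i(t)),\\
\dot x_i(t)&=\frac1N\sum_{j=1}^N\phi(x_i(t),x_j(t-\tau_2))\,(x_j(t-\tau_2)-x_i(t))\\
&\qquad+\frac1m\sum_{j=1}^m\rho(x_i(t),y_j(t-\tau_1))\,(y_j(t-\tau_1)-x_i(t)).
\end{split}
\end{equation}
The delays $\tau_1,\tau_2>0$ are arbitrary. We put $\tau:=\max\{\tau_1,\tau_2\}$ and $\tau_*:=\min\{\tau_1,\tau_2\}$, and prescribe continuous initial data on $[-\tau,0]$. Throughout, the influence functions are continuous on $\R^d\times\R^d$ and
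\begin{equation}\label{H0}
0<\psi\le K,\qquad 0<\rho\le K,\qquad 0\le\phi\le K .
\end{equation}
No symmetry or monotonicity is assumed.

Let $d(t)$ be the diameter of the set of all opinions at time $t$, and let $D_0$ be the diameter of the set of all opinions held during $[-\tau,0]$. For positive $\phi$, Theorem 1.2 of \cite{CCP} gives
\begin{equation}\label{old}
d(t)\le e^{-\gamma(t-2\tau)}D_0 .
\end{equation}
The rate $\gamma$ does not involve $N$ or $m$ explicitly. However, for fixed $K$ and $\tau$ it is comparable to the minimum of the influence functions on a ball containing all the initial opinions. If the influence decays with distance, one remote agent makes this rate arbitrarily small. For Gaussian samples, for instance, it tends to zero as the population grows. The following quantities avoid this problem.

\begin{Definition}\label{def}
The radius $R_a$ of an agent $a$ is the maximum norm of its opinion on $[-\tau,0]$. We set
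\[
E_y(r):=\frac1m\sum_{\substack{a\ \mathrm{leader}\\ R_a>r}}R_a,\qquad
F_y(r):=\frac1m\sum_{\substack{a\ \mathrm{leader}\\ R_a>r}}R_a^{1+\alpha},\qquad
E_x(r):=\frac1N\sum_{\substack{a\ \mathrm{follower}\\ R_a>r}}R_a,
\]
where $\alpha$ is the exponent in \eqref{H1} below. We denote by $d_{r,s}(t)$ the diameter at time $t$ of the opinions of the leaders of radius at most $r$ together with the followers of radius at most $s$. The mean distance is
\[
\bar d(t):=\frac1{mN}\sum_{i=1}^m\sum_{j=1}^N|y_i(t)-x_j(t)| .
\]
\end{Definition}

By the triangle inequality, the mean distance within either group is at most $2\bar d(t)$. Our first result requires only \eqref{H0}. Put
\[
\Lambda(r):=\min_{|x|,|y|\le r}\min\{\psi(x,y),\rho(x,y)\},\qquad
\kappa:=\frac{e^{-2K\tau}-e^{-4K\tau}}{4K},\qquad
\gamma_r:=\frac{\kappa\Lambda(2r)}{2\tau}.
\]

\begin{Theorem}\label{T1}
Consider a solution of \eqref{eqA} and write $E:=E_y+E_x$. If $r>0$ and $t\ge0$ satisfy $E(r)\le r/2$ and $KtE(r)\le r$, then
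\[
d_{r,r}(t)\le e^{-\gamma_r(t-2\tau)}\min\{D_0,2r\}+\frac{16K}{\gamma_r}E(r),
\qquad \bar d(t)\le 2d_{r,r}(t)+4E(r).
\]
\end{Theorem}

When $r$ is at least the largest radius, $E(r)=0$ and we recover \eqref{old} for all $t\ge 0$, with $\gamma=\gamma_r$. To obtain optimal conditions, we assume that for some $\lambda,\alpha,\beta>0$,
\begin{equation}\label{H1}
\psi(x,y)\ge\lambda(1+|x-y|)^{-\alpha},\qquad \rho(x,y)\ge\lambda(1+|x-y|)^{-\beta}.
\end{equation}
The exponents $\alpha$ and $\beta$ may be arbitrarily large. Define
\begin{equation}\label{pq}
\sigma_*:=\max\{1,\alpha,\beta\},\qquad p:=1+\alpha\Big(1-\frac1{\sigma_*}\Big),\qquad q:=\max\{1,\beta\},
\end{equation}
so that $\max\{1,\alpha\}\le p<1+\alpha$. We call a constant \emph{structural} if it depends only on $K,\lambda,\alpha,\beta,\tau$.

\begin{Theorem}\label{T2}
Assume \eqref{H1}. There are structural constants $\eps_0,c,C,\gamma>0$ with the following property. Consider a solution of \eqref{eqA}, and let $r_0\ge1$ be such that
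\begin{equation}\label{tail}
E_y(r)\le\eps_0r^{1-p},\qquad E_x(r)\le\eps_0r^{1-q}\qquad\text{for all }r\ge r_0 .
\end{equation}
Then, for all $t\ge Cr_0^{\max\{\alpha,\beta\}}$, the numbers $r:=ct^{1/\alpha}$ and $s:=ct^{1/\beta}$ are at least $r_0$, and
\begin{equation}\label{main}
d_{r,s}(t)+\bar d(t)\le C\big(e^{-\gamma t}+E_y(r)+E_x(s)\big).
\end{equation}
Moreover, there is $y_\infty\in\R^d$ such that, for the same $t$,
\begin{equation}\label{main2}
\frac1m\sum_{i=1}^m|y_i(t)-y_\infty|+\frac1N\sum_{i=1}^N|x_i(t)-y_\infty|\le C\big(e^{-\gamma t}+F_y(r)+E_x(s)\big).
\end{equation}
\end{Theorem}

Condition \eqref{tail} holds whenever $r_0$ exceeds every radius. Hence every solution satisfies $d(t)\le Ce^{-\gamma t}$ after a waiting time, with $\gamma$ independent of the initial data. More importantly, $r^{p-1}E_y(r)$ and $r^{q-1}E_x(r)$ are bounded by the tails of the $p$-th and $q$-th moments of the radii. Thus one $r_0$ serves any family of populations for which these moments are uniformly integrable, however remote individual agents may be.

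This allows us to treat unbounded data for the mean-field system
\begin{equation}\label{pde}
\partial_t\mu_t+\nabla\cdot(\mu_tu_t)=0,\qquad \partial_t\nu_t+\nabla\cdot(\nu_tv_t)=0,\qquad t>0,
\end{equation}
with $(\mu_t,\nu_t)=(f_t,g_t)$ for $t\in[-\tau,0]$. Here $\mu_t$ describes the leaders, $\nu_t$ describes the followers, and
\[
u_t:=V_\psi[\mu_{t-\tau_1}],\qquad v_t:=V_\phi[\nu_{t-\tau_2}]+V_\rho[\mu_{t-\tau_1}],\qquad
V_\psi[\eta](x):=\int\psi(x,y)(y-x)\,\eta(dy).
\]
Both regimes of \cite{CCP} are included. In their Case (i) there are finitely many leaders and $f_t$ is an empirical measure; in their Case (ii) both measures are general.

\begin{Definition}
For $k\ge1$, let $\PP_k$ be the space of probability measures on $\R^d$ with finite $k$-th moment, equipped with the Wasserstein distance $W_k$. A solution of \eqref{pde} is a pair $\mu,\nu\in C([-\tau,\infty);\PP_1)$ that takes the initial data and satisfies \eqref{pde} in the sense of distributions. We write $\bar d(t):=\iint|x-y|\,\mu_t(dy)\nu_t(dx)$ and
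\[
E_f(r):=\int_{|y|>r}|y|\,df_0,\qquad F_f(r):=\int_{|y|>r}|y|^{1+\alpha}\,df_0,\qquad E_g(r):=\int_{|x|>r}|x|\,dg_0 .
\]
\end{Definition}

\begin{Theorem}\label{T3}
Let $\psi,\phi,\rho$ be Lipschitz and let $f,g\in C([-\tau,0];\PP_1)$. Then \eqref{pde} has a unique solution, and the following statements hold.
\begin{itemize}
\item[(a)] If $E_f(r)+E_g(r)=o(\Lambda(3r))$ as $r\to\infty$, then $\bar d(t)\to0$.
\item[(b)] Assume \eqref{H1}, $E_f(r)=o(r^{1-p})$ and $E_g(r)=o(r^{1-q})$. The last two conditions hold if $f_0\in\PP_p$ and $g_0\in\PP_q$. Then, with structural constants $c,C,\gamma>0$ and for all large $t$,
\[
\bar d(t)\le C\big(e^{-\gamma t}+E_f(ct^{1/\alpha})+E_g(ct^{1/\beta})\big).
\]
\item[(c)] If, in addition to the assumptions of (b), $f_0\in\PP_{1+\alpha}$, then for some $y_\infty\in\R^d$ and all large $t$,
\[
W_1(\mu_t,\delta_{y_\infty})+W_1(\nu_t,\delta_{y_\infty})\le C\big(e^{-\gamma t}+F_f(ct^{1/\alpha})+E_g(ct^{1/\beta})\big).
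\]
\item[(d)] Assume \eqref{H1}. Let $f^n\to f$ and $g^n\to g$ in $C([-\tau,0];\PP_1)$, with $f_0^n\to f_0$ in $\PP_{1+\alpha}$ and $g_0^n\to g_0$ in $\PP_q$. Then the corresponding solutions satisfy
\[
\lim_{n\to\infty}\ \sup_{t\ge0}\big(W_1(\mu^n_t,\mu_t)+W_1(\nu^n_t,\nu_t)\big)=0 .
\]
\end{itemize}
\end{Theorem}

The empirical measures of \eqref{eqA} solve \eqref{pde}, so (d) is a uniform-in-time mean-field limit. By the law of large numbers, it applies almost surely to independent samples from time-independent data $f_0\in\PP_{1+\alpha}$, $g_0\in\PP_q$. The stability estimates in \cite{CCP,Ci} are restricted to bounded time intervals, even for compact supports. Uniform-in-time limits for flocking models without delay can be found in \cite{HKZ,HWY,KRT}.

Our last result shows that the exponents and rates above are optimal. We call influence functions \emph{admissible} if they are Lipschitz and satisfy \eqref{H0} and \eqref{H1} for some $K,\lambda>0$.

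\begin{Theorem}\label{T4}
Fix $d\ge1$ and $\alpha,\beta,\tau_1,\tau_2>0$.
\begin{itemize}
\item[(a)] If $p>1$, there are positive admissible functions and data with $E_f(r)=O(r^{1-p})$ and $g\equiv\delta_0$ such that $\inf_{t\ge0}\bar d(t)>0$. If $q>1$, the same is true with $f\equiv\delta_0$ and $E_g(r)=O(r^{1-q})$.
\item[(b)] For every $f\in C([-\tau,0];\PP_1)$ with $f_0\notin\PP_{1+\alpha}$, there is an admissible $\psi$ such that $\sup_{t\ge0}\int|y|\,d\mu_t=\infty$. In particular, $\mu_t$ does not converge in $\PP_1$, and its $W_1$-distance from the leaders' empirical measure of any solution of \eqref{eqA} is unbounded in time.
\item[(c)] For every $k>p$, there are admissible functions and data with $E_f(r)\asymp r^{1-k}$ and $g\equiv\delta_0$ such that $\bar d(t)\asymp t^{-(k-1)/\alpha}$ as $t\to\infty$. If $k>1+\alpha$, then also $W_1(\mu_t,\delta_{y_\infty})\asymp t^{1-(k-1)/\alpha}$. For every $k>q$, there are admissible functions and data with $f\equiv\delta_0$ and $E_g(r)\asymp r^{1-k}$ such that $\bar d(t)\asymp t^{-(k-1)/\beta}$.
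\end{itemize}
\end{Theorem}

The exponents can be understood as follows. A leader at distance $r$ may need a time of order $r^\alpha$ to join the others. If the fraction of leaders beyond $r$ is $r^{-k}$, with $k>\max\{1,\alpha\}$, those who have not yet arrived can drag the rest at speed $t^{-(k-1)/\alpha}$. This speed is integrable exactly when $k>1+\alpha$. For smaller $k$, the leaders may agree with each other while drifting to infinity. When $\beta>1$, a follower is sure to keep up only if the speed is $o(t^{1/\beta-1})$. This is why the condition on the \emph{leaders} involves $\beta$. The examples in (a) and (b) use non-symmetric influence functions. We do not claim that the thresholds are optimal among symmetric ones, and we do not optimize the dependence of the constants on $\tau$.

The proofs use two known ideas. The contraction of projections over successive delay windows comes from \cite{RC,CP,CCP}; the observation that a common influencer suffices for it appears in \cite{COP}. The separation of a time-dependent core from a tail is in the spirit of the effective-domain method of Ha, Wang and their coauthors (see \cite[Section 2.2]{HWY}), and a contraction estimate forced by an unbounded tail is used in \cite{HW}. In our setting no moment need be monotone, and the mean is not conserved. We replace these properties by a barrier, Lemma \ref{barrier}, which bounds how fast the tail can pull the core outward. We then apply it on two different scales to leaders and followers.

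Section \ref{sec2} proves Theorems \ref{T1} and \ref{T2}. Solutions of \eqref{pde} are constructed in Section \ref{sec3}, and the proof of Theorem \ref{T3} is completed in Section \ref{sec4}. Section \ref{sec5} proves Theorem \ref{T4}.

\section{Consensus estimates in the time-delayed particle system}\label{sec2}

We use a notation that also covers infinite populations. Let $I$ and $J$ be probability spaces labeling the leaders and the followers, and let $\Omega:=I\sqcup J$. We write $db$ for the measure on $\Omega$ and $|A|$ for the measure of a set $A$. Put $\tau_b:=\tau_1$ on $I$ and $\tau_b:=\tau_2$ on $J$, and consider
\begin{equation}\label{lab}
\dot z_a(t)=\int_\Omega w_{ab}(t)\big(z_b(t-\tau_b)-z_a(t)\big)\,db,\qquad a\in\Omega,\ t>0 .
\end{equation}
The weight $w_{ab}(t)$ is the value at $(z_a(t),z_b(t-\tau_b))$ of $\psi$ if $a,b\in I$, of $\phi$ if $a,b\in J$, and of $\rho$ if $a\in J$, $b\in I$. It is zero if $a\in I$, $b\in J$.

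A \emph{labeled solution} is a solution of \eqref{lab}, measurable in $a$, such that each $z_a$ is continuous on $[-\tau,\infty)$ and $C^1$ on $[0,\infty)$, and $a\mapsto\max_{[-\tau,t]}|z_a|$ is integrable for every $t$. System \eqref{eqA} corresponds to normalized counting measures. We read Definition \ref{def} with integrals in place of averages, and prove Theorems \ref{T1} and \ref{T2} for all labeled solutions. For \eqref{main2} we then assume $F_y(0)<\infty$.

We write $I_r:=\{a\in I:R_a\le r\}$ and $J_r:=\{a\in J:R_a\le r\}$. Note that $|I\setminus I_r|\le E_y(r)/r$ and $\kappa K\le1/16$.

\subsection{A barrier for the opinions}

\begin{Lemma}\label{barrier}
Let $A\subset\Omega$ be measurable, let $r>0$, and let $\xi\ge0$ be a continuous function with
\[
\int_{\Omega\setminus A}w_{ab}(t)\big(|z_b(t-\tau_b)|-r\big)_+\,db\le\xi(t),\qquad a\in A,\ t\ge0 .
\]
Set $\ell(t):=Kt\int_A(R_b-r)_+\,db+\int_0^t\xi$. Then, for all $t\ge0$,
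\[
|z_a(t')|\le\max\{R_a,r\}+\ell(t),\qquad a\in A,\ -\tau\le t'\le t .
\]
For $A=I$ and for $A=\Omega$ one may take $\xi=0$.
\end{Lemma}

\begin{proof}
Let $U_a(t):=\max\{R_a,r\}+\ell(t_+)$, which is nondecreasing in $t$, and let
\[
\zeta_a(t):=\max_{-\tau\le t'\le t}\big(|z_a(t')|-U_a(t')\big)_+ .
\]
Then $\zeta_a(0)=0$. Suppose that $a\in A$ and $|z_a(t)|>U_a(t)$. For $b\in A$,
\[
|z_b(t-\tau_b)|-|z_a(t)|\le\zeta_b(t)+U_b(t)-U_a(t)\le\zeta_b(t)+(R_b-r)_+ .
\]
For $b\notin A$, the same difference is at most $(|z_b(t-\tau_b)|-r)_+$. At such times, therefore,
\[
\frac d{dt}|z_a(t)|\le\int_\Omega w_{ab}(t)\big(|z_b(t-\tau_b)|-|z_a(t)|\big)\,db\le\ell'(t)+K\int_A\zeta_b(t)\,db .
\]
It follows that $\zeta_a(t)\le K\int_0^t\int_A\zeta_b(t')\,db\,dt'$ for all $a\in A$ and $t\ge0$. Integrating in $a$ and using Gr\"onwall's lemma, we get $\int_A\zeta_b\,db\equiv0$. Hence $\zeta_a\equiv0$ for every $a\in A$.
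\end{proof}

\subsection{Directional contraction in the presence of outliers}

For $A\subset\Omega$, let
\[
D_A(t):=\diam\{z_a(t'):a\in A,\ t-\tau\le t'\le t\}.
\]
We call a measurable set $A$ an \emph{$\eps$-core on $[t_0,t_1]\subset[0,\infty)$} if $|A\cap I|\ge1/2$ and there is $o\in A$ such that
\[
\int_{\Omega\setminus A}w_{ab}(t)\,|z_b(t-\tau_b)-z_o(t')|\,db\le\eps,\qquad a\in A,\quad t,t'\in[t_0,t_1].
\]
Such a set is also an $\eps$-core on every subinterval.

\begin{Lemma}\label{step}
Let $A$ be an $\eps$-core on $[t_0,t_1]$, where $t_1\le t_0+2\tau$ and $D_A(t_0)<\infty$.
\begin{itemize}
\item[(i)] The set $\{z_a(t):a\in A,\ t_0-\tau\le t\le t_1\}$ has diameter at most $D_A(t_0)+4\tau\eps$.
\item[(ii)] If $t_1=t_0+2\tau$, and $w_{ab}\ge\Lambda>0$ on $[t_0,t_1]$ for all $a\in A$ and $b\in A\cap I$, then
\[
D_A(t_1)\le(1-\kappa\Lambda)D_A(t_0)+4\tau\eps .
\]
\end{itemize}
\end{Lemma}

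\begin{proof}
For a unit vector $e$, let $M_e$ be the supremum of $\langle z_a(t),e\rangle$ over $a\in A$ and $t\in[t_0-\tau,t_0]$. Then $M_e+M_{-e}\le D_A(t_0)$. For $a\in A$, put
\[
h_a(t):=M_e+\eps(t-t_0)_+-\langle z_a(t),e\rangle,\qquad \bar w_a(t):=\int_\Omega w_{ab}(t)\,db\le2K .
\]
Since $M_e\ge\langle z_o(t_0),e\rangle$, the definition of a core gives, on $(t_0,t_1)$,
\begin{equation}\label{gap}
\begin{split}
\dot h_a+\bar w_ah_a&=\eps+\int_\Omega w_{ab}\big(M_e+\eps(t-t_0)-\langle z_b(t-\tau_b),e\rangle\big)\,db\\
&\ge\int_Aw_{ab}\,h_b(t-\tau_b)\,db .
\end{split}
\end{equation}
All the $h_a$ are nonnegative on $[t_0-\tau,t_0]$. By \eqref{gap} and induction over intervals of length $\tau_*$, they remain so up to $t_1$. Applying this to $e$ and $-e$ proves (i).

Under the assumptions of (ii), integration of \eqref{gap} gives, for $t\in[t_0+\tau,t_1]$,
\[
h_a(t)\ge\Lambda\int_{t_0}^{t_0+\tau}\int_{A\cap I}h_b(t'-\tau_1)\,e^{-2K(t_1-t')}\,db\,dt' .
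\]
The measure $e^{-2K(t_1-t')}db\,dt'$ on this domain has mass at least $\kappa$. Let $\bar z$ be the average of $z_b(t'-\tau_1)$ with respect to it; this point does not depend on $e$, $a$ or $t$. The corresponding average of $h_b(t'-\tau_1)$ is nonnegative and is at least $M_e-\langle\bar z,e\rangle$. Hence $h_a(t)\ge\kappa\Lambda(M_e-\langle\bar z,e\rangle)$, and so
\[
\langle z_a(t),e\rangle\le(1-\kappa\Lambda)M_e+\kappa\Lambda\langle\bar z,e\rangle+2\tau\eps .
\]
Add the same inequality for $-e$, written for any agent of $A$ at any time in $[t_0+\tau,t_1]$. The terms containing $\bar z$ cancel, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Lemma \ref{barrier}, applied to $\Omega$, gives $|z_a|\le\max\{R_a,r\}+r$ on $[-\tau,t]$ for all $a$. We have $|I_r|\ge1/2$; fix $o\in I_r$ and let $A:=I_r\cup J_r$. For $b\notin A$ and $t',t''\le t$,
\begin{equation}\label{outer}
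|z_b(t')-z_o(t'')|\le R_b+3r\le4R_b .
\end{equation}
Thus $A$ is an $\eps$-core on $[0,t]$ with $\eps=4KE(r)$, and Lemma \ref{step}(ii) applies with $\Lambda=\Lambda(2r)$. We use it $n=\lfloor t/(2\tau)\rfloor$ times and then use part (i), obtaining
\[
D_A(t)\le(1-\kappa\Lambda)^nD_A(0)+\frac{4\tau\eps}{\kappa\Lambda}+4\tau\eps
\le e^{-\gamma_r(t-2\tau)}\min\{D_0,2r\}+\frac{4\eps}{\gamma_r}.
\]
This gives the first estimate. The second follows from $\bar d(t)\le\int_\Omega|z_b(t)-z_o(t)|\,db$ and \eqref{outer}.
\end{proof}

\subsection{Recursive control of the core}

Under \eqref{H1} the interaction strengthens as the core shrinks. The next lemma uses this to reach diameter of order one without a logarithmic loss in time, which is needed for the endpoint moments.

\begin{Lemma}\label{rec}
Let $\sigma>0$ and $0<\lambda'\le K$. There are $c_1,C_1,\gamma'>0$, depending only on $K,\tau,\sigma,\lambda'$, with the following property. Let $A$ be an $\eps$-core on $[t_0,t_1]$ and let $L\ge\max\{1,D_A(t_0)\}$. Suppose that $\eps\le c_1\min\{1,L^{1-\sigma}\}$ and
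\[
w_{ab}(t)\ge\lambda'\big(1+|z_a(t)-z_b(t-\tau_1)|\big)^{-\sigma},\qquad a\in A,\ b\in A\cap I,\ t\in[t_0,t_1].
\]
Then
\[
D_A(t)\le\min\big\{2,\ C_1(e^{-\gamma'(t-t_0)}+\eps)\big\}\qquad\text{for }t_0+C_1L^\sigma\le t\le t_1 .
\]
\end{Lemma}

\begin{proof}
Put $\theta:=\kappa\lambda'3^{-\sigma}/2$, $c_1:=\theta/(4\tau)$ and $\eps':=4\tau\eps$. Then $\eps'\le\theta\min\{1,L^{1-\sigma}\}\le1$. Let $Q_n:=D_A(t_0+2n\tau)$, for all $n\ge0$ with $t_0+2n\tau\le t_1$. By Lemma \ref{step}(i), between the times $t_0+2n\tau$ and $t_0+2(n+1)\tau\le t_1$ the weights in the hypothesis are at least $\lambda'(2+Q_n)^{-\sigma}$. Lemma \ref{step}(ii) therefore gives
\[
Q_{n+1}\le Q_n-2\theta Q_n\max\{1,Q_n\}^{-\sigma}+\eps' .
\]
If $1<Q_n\le L$, then $\eps'\le\theta Q_n^{1-\sigma}$, so $Q_{n+1}\le Q_n(1-\theta Q_n^{-\sigma})$. Since $(1-x)^\sigma\le1-\min\{1,\sigma\}x$ on $[0,1]$, we obtain
\[
Q_{n+1}^\sigma\le Q_n^\sigma-\theta\min\{1,\sigma\}.
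\]
If $Q_n\le1$, then $Q_{n+1}\le(1-2\theta)Q_n+\eps'\le1$. With $n_0:=\lceil L^\sigma/(\theta\min\{1,\sigma\})\rceil$, it follows that
\[
Q_n\le\min\Big\{1,\ e^{-2\theta(n-n_0)}+\frac{\eps'}{2\theta}\Big\},\qquad n\ge n_0 .
\]
For $t_0+4\tau n_0\le t\le t_1$, take $n=\lfloor(t-t_0)/(2\tau)\rfloor\ge2n_0$. Then $e^{-2\theta(n-n_0)}\le e^{-\theta n}$, and $D_A(t)\le Q_n+\eps'$ by Lemma \ref{step}(i). This proves the claim with $\gamma'=\theta/(2\tau)$.
\end{proof}

For the rest of this section assume \eqref{H1}; note that $\lambda\le K$. Fix $c_1,C_1,\gamma'$ for which Lemma \ref{rec} holds both with $(\sigma,\lambda')=(\alpha,\lambda)$ and with $(\sigma,\lambda')=(\beta,3^{-\alpha}\lambda)$. Then fix $c\in(0,1]$ such that
\begin{equation}\label{cchoice}
C_1(2c)^\alpha\le\tfrac12,\qquad C_1(4c)^\beta\le\tfrac12 .
\end{equation}
The constant $\eps_0\le1/2$ is chosen after $c$. The letter $C$ denotes structural constants that do not depend on $\eps_0$. We first treat the leaders alone.

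\begin{Proposition}\label{leaders}
Let $\eps_0$ be sufficiently small, let $r_0\ge1$, and suppose that $E_y(r)\le\eps_0r^{1-\max\{1,\alpha\}}$ for all $r\ge r_0$. Fix $o\in I_{r_0}$ and put $t_L:=(r_0/c)^\alpha$. For $t\ge t_L$ and $r:=ct^{1/\alpha}$, we have $KtE_y(r)\le r$ and
\begin{align}
&|z_a(t')|\le\max\{R_a,r\}+r\qquad\text{for } a\in I,\ t'\le t,\label{L1}\\
&D_{I_r}(t')\le2\qquad\text{for } t/2\le t'\le t,\label{L2}\\
&\Delta(t):=\int_I\max_{t-\tau\le t'\le t}|z_b(t')-z_o(t)|\,db\le C\big(e^{-\gamma't}+E_y(r)\big).\label{L3}
\end{align}
\end{Proposition}

\begin{proof}
We have $r\ge r_0$ and $|I_r|\ge|I_{r_0}|\ge1-\eps_0\ge1/2$. Also $KtE_y(r)\le K\eps_0c^{-\alpha}r\le r$ for small $\eps_0$, so Lemma \ref{barrier} with $A=I$ gives \eqref{L1}. Consequently, \eqref{outer} holds for $b\in I\setminus I_r$. Since followers do not act on leaders, $I_r$ is an $\eps$-core on $[0,t]$ with $\eps=4KE_y(r)$. For small $\eps_0$,
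\[
\eps\le4K\eps_0\min\{1,r^{1-\alpha}\}\le c_1\min\{1,(2r)^{1-\alpha}\}.
\]
We apply Lemma \ref{rec} with $\sigma=\alpha$ and $L=2r$, noting that $C_1L^\alpha\le t/2$ by \eqref{cchoice}. It gives \eqref{L2} and $D_{I_r}(t)\le C_1(e^{-\gamma't}+\eps)$. Finally, $\Delta(t)\le D_{I_r}(t)+4E_y(r)$ by \eqref{outer}.
\end{proof}

\subsection{Consensus under tail conditions: Proof of Theorem \ref{T2}}

Since $p\ge\max\{1,\alpha\}$, Proposition \ref{leaders} applies. Let $t\ge C_*r_0^{\max\{\alpha,\beta\}}$, where the structural constant $C_*$ is so large that $t\ge t_L\ge1$ and $s\ge4r_0$.

\medskip
\emph{Step 1: the motion of the leader $o$.} By \eqref{pq}, $(p-1)/\alpha=1-1/\sigma_*$. Hence \eqref{tail} gives
\begin{equation}\label{speed}
E_y\big(c(t')^{1/\alpha}\big)\le\eps_0c^{1-p}(t')^{1/\sigma_*-1},\qquad t'\ge t_L .
\end{equation}
We use \eqref{L3} and $t^{1/\sigma_*}\le t^{1/\beta}=s/c$. For $\eps_0$ small and $C_*$ large, we get
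\begin{equation}\label{travel}
K\int_{t_L}^t\Delta(t')\,dt'\le C+C\eps_0t^{1/\sigma_*}\le\frac s4 .
\end{equation}
At time $t_L$, estimate \eqref{L1} reads
\begin{equation}\label{early}
|z_a(t')|\le\max\{R_a,r_0\}+r_0,\qquad a\in I,\ t'\le t_L .
\end{equation}
Since $|\dot z_o|\le K\Delta$, we conclude that $|z_o|\le2r_0+s/4\le s$ on $[-\tau,t]$.

\medskip
\emph{Step 2: a barrier for the followers.} We apply Lemma \ref{barrier} with $A=J$, radius $s$, and
\[
\xi(t'):=K\int_I\big(|z_b(t'-\tau_1)|-s\big)_+\,db .
\]
On $[0,t_L]$, \eqref{early} gives $\xi\le KE_y(r_0)$, and $Kt_LE_y(r_0)\le r_0\le s/4$ by Proposition \ref{leaders}. On $[t_L,t]$, Step 1 gives $\xi\le K\Delta$, so \eqref{travel} applies. Finally, $KtE_x(s)\le K\eps_0c^{-\beta}s^{1+\beta-q}\le s/2$ for small $\eps_0$. Therefore $\ell(t)\le s$, and
\begin{equation}\label{F1}
|z_a(t')|\le\max\{R_a,s\}+s,\qquad a\in J,\ t'\le t .
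\end{equation}

\medskip
\emph{Step 3: contraction of the joint core.} Let $A:=I_r\cup J_s$. By \eqref{L1}, \eqref{F1} and Step 1, we have $|z_b(t')-z_o(t'')|\le4R_b$ for all $b\notin A$ and $t',t''\le t$. Thus $A$ is an $\eps$-core on $[t/2,t]$ with $\eps:=4K(E_y(r)+E_x(s))$.

We check the remaining hypotheses of Lemma \ref{rec} with $\sigma=\beta$, $\lambda'=3^{-\alpha}\lambda$ and $L=4s$. On $[t/2-\tau,t/2]$, the followers in $A$ have norm at most $2s$ by \eqref{F1}, and the leaders in $A$ have norm at most $s+2\le2s$ by \eqref{L2}. Hence $D_A(t/2)\le L$. By \eqref{L2} again, the weights between leaders in $A$ are at least $3^{-\alpha}\lambda$ on $[t/2,t]$. For $a\in J_s$, the required bound on the weights follows from \eqref{H1}. Lastly, \eqref{speed} and $\sigma_*\ge q$ give
\[
E_y(r)\le\eps_0c^{1-p}t^{1/q-1}=\eps_0c^{q-p}s^{1-q},
\]
so $\eps\le C\eps_0s^{1-q}\le c_1\min\{1,L^{1-\beta}\}$ for small $\eps_0$.

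Since $C_1L^\beta\le t/2$ by \eqref{cchoice}, the lemma gives $D_A(t)\le C_1(e^{-\gamma t}+\eps)$ with $\gamma:=\gamma'/2$. Now \eqref{main} follows from $d_{r,s}(t)\le D_A(t)$ and
\begin{equation}\label{toO}
\bar d(t)\le\int_\Omega|z_b(t)-z_o(t)|\,db\le2D_A(t)+4E_y(r)+4E_x(s).
\end{equation}

\medskip
\emph{Step 4: the limit opinion.} By Fubini's theorem,
\[
\int_t^\infty E_y\big(c(t')^{1/\alpha}\big)\,dt'=\int_IR_a\big((R_a/c)^\alpha-t\big)_+\,da\le c^{-\alpha}F_y(r).
\]
Together with $|\dot z_o|\le K\Delta$ and \eqref{L3}, this shows that $z_o$ has a limit $y_\infty$ and that $|z_o(t)-y_\infty|\le C(e^{-\gamma t}+F_y(r))$. Since $E_y(r)\le F_y(r)$, estimate \eqref{main2} follows from \eqref{toO}. \qed

\section{Global existence of measure-valued solutions with unbounded support}\label{sec3}

Let $L_0$ be a Lipschitz constant for $\psi,\phi,\rho$, and write $M_1(\eta):=\int|y|\,d\eta$. For $\eta\in\PP_1$,
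\begin{equation}\label{field}
\begin{split}
|V_\psi[\eta](x)|&\le K\big(|x|+M_1(\eta)\big),\\
|V_\psi[\eta](x)-V_\psi[\eta](x')|&\le\big(K+L_0|x|+L_0M_1(\eta)\big)|x-x'| .
\end{split}
\end{equation}
If $\eta_n\to\eta$ in $\PP_1$, then $V_\psi[\eta_n]\to V_\psi[\eta]$ pointwise, because the integrand is continuous and grows at most linearly. The same statements hold for $\phi$ and $\rho$.

We use the following standard fact \cite[Section 8.1]{AGS}. On a compact time interval, let a vector field be continuous and, uniformly in time, locally Lipschitz with at most linear growth in space. Then the linear continuity equation with initial datum in $\PP_1$ has exactly one $W_1$-continuous solution, namely the push-forward of the datum by the flow.

\begin{proof}[Proof of Theorem \ref{T3}: existence and uniqueness]
If the solution is known up to time $n\tau_*$, then $u_t$ and $v_t$ are determined up to time $(n+1)\tau_*$. By the observations above, they satisfy the hypotheses just stated. Induction on $n$ gives a unique global solution, and
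\[
\mu_t=Y(t;\cdot)\#f_0,\qquad \nu_t=X(t;\cdot)\#g_0,\qquad t\ge0,
\]
where $Y$ and $X$ are the flows of $u$ and $v$.
\end{proof}

Let $S(t):=\max_{t'\le t}M_1(\mu_{t'})+\max_{t'\le t}M_1(\nu_{t'})$. Along either flow, the norm of the position increases at rate at most $KS(t)$. Thus $S(t)\le S(0)+2K\int_0^tS$, and Gr\"onwall's lemma gives
\begin{equation}\label{flow}
|Y(t;a)|,\ |X(t;a)|\le|a|+S(0)e^{2Kt}.
\end{equation}

The initial curves of measures do not come with individual trajectories, so we shift time by $\tau$ to obtain a labeled solution. Take $I:=(\R^d,f_0)$ and $J:=(\R^d,g_0)$, and set
\begin{equation}\label{shift}
z_a(t):=Y(t+\tau;a)\ \text{ on }I,\qquad z_a(t):=X(t+\tau;a)\ \text{ on }J,\qquad t\ge-\tau .
\end{equation}
By \eqref{flow}, this is a labeled solution and $R_a\le|a|+B$, where $B:=S(0)e^{2K\tau}$. If $R_a>r\ge2B$, then $|a|>r-B\ge B$ and $R_a\le2|a|$. Therefore, for $r\ge2B$,
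\begin{equation}\label{compare}
E_y(r)\le2E_f(r-B),\qquad F_y(r)\le2^{1+\alpha}F_f(r-B),\qquad E_x(r)\le2E_g(r-B).
\end{equation}

\section{Consensus and uniform stability in the mean-field regime}\label{sec4}

\subsection{Emergence of consensus: Proof of Theorem \ref{T3}(a)--(c)}

We work with the labeled solution \eqref{shift}.

For (a), recall that $\Lambda$ is nonincreasing. By \eqref{compare}, $E(n)=o(\Lambda(3n-3B))=o(\gamma_{n+1})$ as $n\to\infty$. The times $t_n:=2\tau+2\gamma_n^{-1}\ln n$ increase to infinity, and $Kt_{n+1}E(n)=o(\ln n)$. For large $n$, Theorem \ref{T1} thus applies with $r=n$ to every $t\in[t_n,t_{n+1}]$. It bounds the mean distance on this interval by
\[
\frac4n+\frac{32K}{\gamma_n}E(n)+4E(n),
\]
which tends to zero.

For (b) and (c), \eqref{compare} shows that \eqref{tail} holds for some $r_0$. Apply Theorem \ref{T2} at time $t-\tau$. For large $t$ we have $t-\tau\ge t/2$, $r-B\ge r/2$ and $s-B\ge s/2$. Hence \eqref{main}, \eqref{main2} and \eqref{compare} give the stated bounds, after changing $c$ and $C$ by structural factors. Apart from structural constants, the time from which they hold depends only on $r_0$ and $B$. \qed

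\subsection{Uniform-in-time mean-field limit: Proof of Theorem \ref{T3}(d)}

\emph{Step 1: bounded time intervals.} Suppose that $\mu^n\to\mu$ and $\nu^n\to\nu$ in $C([-\tau,t_1];\PP_1)$; this holds for $t_1=0$. Then $u^n_t\to u_t$ pointwise for $0\le t\le t_2:=t_1+\tau_*$. Let $a_n\to a$ in $\R^d$. By \eqref{field}, \eqref{flow} and Gr\"onwall's lemma,
\[
\max_{0\le t\le t_2}|Y^n(t;a_n)-Y(t;a)|\le C'\Big(|a_n-a|+\int_0^{t_2}\big|(u^n_t-u_t)(Y(t;a))\big|\,dt\Big),
\]
with $C'$ independent of $n$. The right-hand side tends to zero by dominated convergence.

By Skorokhod's theorem, we may take $a_n$ and $a$ to be random variables with laws $f^n_0$ and $f_0$ such that $a_n\to a$ almost surely. By \eqref{flow}, the left-hand side above is at most $|a_n|+|a|$ plus a constant, so it is uniformly integrable. Its expectation therefore tends to zero, and $\mu^n\to\mu$ in $C([-\tau,t_2];\PP_1)$. The same argument applies to $\nu^n$. By induction, the convergence is uniform on every bounded time interval.

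\medskip
\emph{Step 2: large times.} Convergence in $\PP_k$ implies uniform integrability of the $k$-th moments \cite[Proposition 7.1.5]{AGS}. Hence $F_{f^n}(r)$ and $r^{q-1}E_{g^n}(r)$ tend to zero as $r\to\infty$, uniformly in $n$. So does $r^{p-1}E_{f^n}(r)$, which is at most $F_{f^n}(r)$ for $r\ge1$. Thus $B$ and $r_0$ can be chosen independently of $n$.

By (c), there are a nonincreasing function $\omega(t)\to0$ and a time $t_*$, both independent of $n$, such that $W_1(\mu^n_t,\delta_{y^n_\infty})\le\omega(t)$ and $W_1(\mu_t,\delta_{y_\infty})\le\omega(t)$ for $t\ge t_*$. For $t\ge t_1\ge t_*$, the triangle inequality gives
\[
W_1(\mu^n_t,\mu_t)\le W_1(\mu^n_{t_1},\mu_{t_1})+4\omega(t_1).
\]
The same holds for the followers. Using Step 1, we let first $n\to\infty$ and then $t_1\to\infty$. \qed

\section{Optimality of the moment thresholds and decay rates}\label{sec5}

The examples are constructed on the line. To obtain them in $\R^d$, place the data on a coordinate axis and let the influence functions depend only on that coordinate. This preserves admissibility.

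\subsection{Stationary states with critical tails}

For $\sigma>1$, let $\eta$ denote both the density $\frac\sigma2(1+|x|)^{-\sigma-1}$ and the corresponding probability measure. Note that $\int_{|x|>r}|x|\,d\eta\asymp r^{1-\sigma}$. Put $\Psi(x,y):=(1+|x-y|)^{-\sigma}$.

\begin{Lemma}\label{stat}
Let $w$ be either $V_\Psi[\eta]$ or $V_\Psi[\eta]+V_\Psi[\delta_0]$. There is a bounded Lipschitz function $\Theta\ge0$ on $\R\times\R$ such that $V_\Theta[\eta]=-w$.
\end{Lemma}

\begin{proof}
Since $|\eta'|\le(\sigma+1)\eta$, every continuous $G$ of at most linear growth satisfies
\begin{equation}\label{conv}
|(G*\eta)'|\le(\sigma+1)\,|G|*\eta .
\end{equation}
For $G(z):=z(1+|z|)^{-\sigma}$, we have $V_\Psi[\eta]=-G*\eta$ and $V_\Psi[\delta_0]=-G$. Splitting the convolution at $|y|=|x|/2$ gives
\[
(|G|*\eta)(x)\le(1+|x|/2)^{1-\sigma}+(1+|x|/2)^{-\sigma}.
\]
In both cases, therefore, $|w(x)|+|w'(x)|\le C_\sigma(1+|x|)^{1-\sigma}$.

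Let $\chi(z):=\min\{1,z_+\}$ and $A_\pm(x):=\int\chi(\pm(y-x))\,|y-x|\,\eta(dy)$. Restricting the integral to $\pm y\ge1+2|x|$ shows that $A_\pm(x)\ge2^{-\sigma-1}(1+|x|)^{1-\sigma}$. By \eqref{conv}, $|A_\pm'|\le(\sigma+1)A_\pm$. If $w_+$ and $w_-$ are the positive and negative parts of $w$, it follows that $w_-/A_+$ and $w_+/A_-$ are bounded and Lipschitz. So is
\[
\Theta(x,y):=\frac{w_-(x)}{A_+(x)}\,\chi(y-x)+\frac{w_+(x)}{A_-(x)}\,\chi(x-y),
\]
and $V_\Theta[\eta]=w_--w_+=-w$.
\end{proof}

\subsection{Drift of the leaders}

In this subsection we use the admissible function
\begin{equation}\label{bias}
\psi(x,y):=\big(1+(x-y)_+\big)^{-\alpha},
\end{equation}
which gives full weight to opinions on the right. Collective drift caused by biased kernels is studied, for a different opinion model, in \cite{KS}. Here we need to relate its size to the tail of the data.

Let $\bar y(t):=\int y\,d\mu_t$ and $P(t):=\bar y(t)+\int_{t-\tau_1}^t\bar y(t')\,dt'$. We have
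\[
\psi(x,y)(y-x)\ge y-x+(1-2^{-\alpha})(x-y-1)_+ .
\]
Integrating against $\mu_t(dx)\mu_{t-\tau_1}(dy)$ and using Jensen's inequality, we get
\begin{equation}\label{drift}
P'(t)\ge(1-2^{-\alpha})\int\big(x-1-\bar y(t-\tau_1)\big)_+\,\mu_t(dx),\qquad t>0 .
\end{equation}
The next lemma shows that remote leaders contribute to this integral for a long time.

\begin{Lemma}\label{slow}
Let $a>0$ and $T_a:=(a/4)^\alpha/8$. Suppose that $\int y_-\,d\mu_t\le a$ for all $t\ge-\tau$, and that
\[
\int_0^{T_a}\mu_{t-\tau_1}\big((a/4,\infty)\big)\,dt<\frac14 .
\]
Then $Y(t;a)>a/2$ for $0\le t\le T_a$.
\end{Lemma}

\begin{proof}
Let $x\in[a/2,a]$. The quantity $\psi(x,y)(x-y)$ is at most $(a/4)^{-\alpha}(a+y_-)$ if $y\le a/4$, and at most $a$ otherwise. Hence
\[
-u_t(x)\le2a(a/4)^{-\alpha}+a\,\mu_{t-\tau_1}\big((a/4,\infty)\big).
\]
The integral of the right-hand side over $[0,T_a]$ is less than $a/2$. So no trajectory can pass from $a$ to $a/2$ during this time.
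\end{proof}

Let $\pi_k$ be the probability measure with density $ka^{-k-1}$ on $[1,\infty)$. Below, $c'$ denotes positive constants independent of $t$.

\begin{Lemma}\label{pareto}
Let $f\equiv\pi_k$ with $k>\max\{1,\alpha\}$, and put $\vartheta:=(k-1)/\alpha$. Then $Y(t;1)\ge1$ and $\supp\mu_t\subset[Y(t;1),\infty)$ for all $t\ge0$. For large $t$,
\begin{equation}\label{lower}
\int|x-\bar y(t)|\,\mu_t(dx)\ge c't^{-\vartheta},\qquad P'(t)\ge c't^{-\vartheta},
\end{equation}
and
\begin{equation}\label{track}
\bar y(t)=Y(t;1)+O(t^{-\vartheta}),\qquad P(t)=(1+\tau_1)Y(t;1)+O(t^{-\vartheta}).
\end{equation}
\end{Lemma}

\begin{proof}
If $\mu_{t-\tau_1}$ is supported in $[1,\infty)$, then $u_t\ge0$ on $(-\infty,1]$. By induction over intervals of length $\tau_1$, the half-line $[1,\infty)$ is invariant. Since the flow preserves order, the first assertion follows.

The leaders do not depend on the followers, so in this proof we may take $g\equiv\delta_0$ and $\phi=\rho=1$. The data are constant in time. We therefore obtain a labeled solution without a time shift by taking $I=([1,\infty),\pi_k)$ and $z_a(t)=Y(t_+;a)$, with $J$ a single point. Then $R_a=a$ on $I$, and $E_y(r)=\frac k{k-1}r^{1-k}$ for $r\ge1$. Proposition \ref{leaders} applies with $o=1$ and $r_0$ large. It gives $\Delta(t)=O(t^{-\vartheta})$, which implies \eqref{track}.

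Let $a$ be large. Since $k>\alpha$, we have $T_aE_y(a/16)\le a/16$. Lemma \ref{barrier} then gives $z_b(t')\le\max\{b,a/16\}+a/16$ for $b\in I$ and $t'\le T_a$. For these $t'$,
\[
\mu_{t'}\big((a/4,\infty)\big)\le(a/16)^{-k},\qquad \bar y(t')\le\frac a8+E_y(a/16)\le\frac a4-1 .
\]
As $T_a(a/16)^{-k}\to0$, Lemma \ref{slow} applies to all large $a$.

Given a large $t$, define $a_t$ by $T_{a_t}=t$. For $a\ge a_t$ and $t'\le t$, we obtain $Y(t;a)-1-\bar y(t')\ge a/2-a_t/4\ge a/4$. Hence
\[
\int\big(x-1-\bar y(t')\big)_+\,\mu_t(dx)\ge\tfrac14E_y(a_t)\ge c't^{-\vartheta}.
\]
The choice $t'=t$ gives the first bound in \eqref{lower}. The choice $t'=t-\tau_1$, together with \eqref{drift}, gives the second.
\end{proof}

\subsection{Sharpness: Proof of Theorem \ref{T4}}

We will use the inequality $2\bar d(t)\ge\iint|x-y|\,\mu_t(dx)\mu_t(dy)\ge\int|x-\bar y(t)|\,\mu_t(dx)$, which holds for any solution.

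\medskip
\emph{Proof of (a).} The condition $q>1$ means $\beta>1$. The condition $p>1$ means $\sigma_*>1$, and is covered by Cases 2 and 3 below.

\emph{Case 1: the followers, with $q=\beta>1$.} Apply Lemma \ref{stat} with $\sigma=\beta$ and $w=V_\Psi[\eta]+V_\Psi[\delta_0]$. For $\psi=1$, $\rho=\Psi$ and $\phi=\Psi+\Theta$, the pair $(\mu_t,\nu_t)=(\delta_0,\eta)$ is a stationary solution with $\bar d>0$.

\emph{Case 2: the leaders, with $\sigma_*=\alpha>1$.} Here $p=\alpha$. Apply Lemma \ref{stat} with $\sigma=\alpha$ and $w=V_\Psi[\eta]$. For $\psi=\Psi+\Theta$, $\phi=\rho=1$, $f\equiv\eta$ and $g\equiv\delta_0$, we have $\mu_t=\eta$ for all $t$. Thus $\inf\bar d>0$.

\emph{Case 3: the leaders, with $\sigma_*=\beta>\max\{1,\alpha\}$.} Here $p>\max\{1,\alpha\}$. Take \eqref{bias} and $f\equiv\pi_p$, so that $\vartheta=1-1/\beta$ in Lemma \ref{pareto}. By \eqref{lower} and \eqref{track}, $Y(t;1)\ge c't^{1/\beta}$ for large $t$. All leaders stay in $[1,\infty)$, so there is $c_2>0$ such that
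\[
\supp\mu_{t-\tau_1}\subset[2H(t),\infty)\quad\text{for all }t\ge0,\qquad H(t):=c_2(1+t)^{1/\beta}.
\]
The constant $c_2$ does not depend on $\phi$, $\rho$ or $g$. Take $g\equiv\delta_0$, $\phi=1$ and $\rho(x,y)=\lambda(1+|x-y|)^{-\beta}$, with $0<\lambda<\min\{1,c_2^\beta/\beta\}$. Then $\nu_t=\delta_{x(t)}$, and we claim that $x(t)<H(t)$ for all $t\ge0$. At a first time of equality we would have $\dot x(t)\ge H'(t)$ and $x(t-\tau_2)\le x(t)$. But $\beta>1$ would then give
\[
\dot x(t)\le\lambda H(t)^{1-\beta}<\frac{c_2^\beta}{\beta}H(t)^{1-\beta}=H'(t),
\]
a contradiction. Hence $\bar d(t)\ge2H(t+\tau_1)-H(t)\ge H(t)$. In this example the leaders reach consensus among themselves, while their distance from the followers tends to infinity.

\medskip
\emph{Proof of (b).} There is a signed coordinate vector $e$ with $\int\langle y,e\rangle_+^{1+\alpha}\,df_0=\infty$. Take $\psi(x,y)=(1+\langle x-y,e\rangle_+)^{-\alpha}$. The projection of $\mu_t$ on $e$ solves the one-dimensional problem with \eqref{bias}. We may thus assume that $d=1$ and $\int a_+^{1+\alpha}\,f_0(da)=\infty$.

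Suppose that $M_1(\mu_t)\le M$ for all $t\ge-\tau$. Then $P$ is bounded, and \eqref{drift} gives
\[
Q:=\int_0^\infty\int(x-1-M)_+\,\mu_t(dx)\,dt<\infty .
\]
Choose $a_0>4(1+M)$ so large that, for all $a\ge a_0$, Markov's inequality gives
\[
\int_0^\infty\mu_{t-\tau_1}\big((a/4,\infty)\big)\,dt\le\frac{4\tau_1M}{a}+\frac{Q}{a/4-1-M}<\frac14 .
\]
By Lemma \ref{slow}, $Y(t;a)-1-M\ge a/4$ for $a\ge a_0$ and $0\le t\le T_a$. Therefore
\[
Q\ge\int_{a\ge a_0}\frac a4\,T_a\,f_0(da)=\infty,
\]
a contradiction. The last assertion of (b) follows because solutions of \eqref{eqA} are bounded, by Lemma \ref{barrier} with $A=\Omega$ and $r$ larger than every radius.

\medskip
\emph{Proof of (c).} All the upper bounds follow from Theorem \ref{T3}.

For $k>p$, take \eqref{bias}, $\phi=\rho=1$, $f\equiv\pi_k$ and $g\equiv\delta_0$. The lower bound for $\bar d$ follows from \eqref{lower}. If $k>1+\alpha$, then $P(t)\to(1+\tau_1)y_\infty$, and integrating the bound for $P'$ in \eqref{lower} gives $(1+\tau_1)y_\infty-P(t)\ge c't^{1-\vartheta}$. By \eqref{track}, for large $t$,
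\[
W_1(\mu_t,\delta_{y_\infty})\ge y_\infty-\bar y(t)\ge c't^{1-\vartheta}.
\]

For $k>q$, take $\psi=1$, $\phi=0$, $\rho(x,y)=(1+|x-y|)^{-\beta}$, $f\equiv\delta_0$ and $g\equiv\pi_k$. The followers solve $\dot X=-X(1+X)^{-\beta}$, so $X(t;a)^\beta\ge a^\beta-\beta t$. Hence, for large $t$,
\[
\bar d(t)\ge2^{-1/\beta}E_g\big((2\beta t)^{1/\beta}\big)\ge c't^{-(k-1)/\beta}.
\]
This proves Theorem \ref{T4}. \qed

\end{document}
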